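\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\F}{\mathcal F_n}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tP}{\widetilde{\mathbb P}}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\title{Large deviations and the strong law\\ for the friendship paradox index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yuan proved a weak law of large numbers for the friendship paradox index of a random geometric graph on the circle with $n$ nodes and radius $r_n$. We determine the rate in this law and when it extends to a strong law. We assume that the node density is positive and twice continuously differentiable, that $r_n\to0$, and that $nr_n\to\infty$. We prove lower bounds for the probability of a fixed relative deviation, and upper bounds with the same constant in the exponent. The exponent has order $\sqrt n\log(1/(r_n\sqrt n))$ when $r_n\ll n^{-1/2}$. For larger radii it has order $1/r_n$, except that for a nonuniform density and $r_n\gg n^{-1/3}$ it has order $nr_n^2$. The strong law follows for every nonuniform density in our class. For the uniform density it can fail. If the graphs are built from one sequence of nodes and $r_n$ is nonincreasing, it holds if and only if $r_n\log\log n\to0$, and we identify all almost sure limit points.
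\end{abstract}

\section{Introduction}

Feld \cite{F91} observed that the friends of a typical person are better connected than that person. The friendship paradox index $\F$ measures this effect in a graph with $n$ nodes. It is the average, over the nodes, of the mean degree of the neighbors minus the degree of the node \cite{CKN21}. The empirical distribution of these differences in sparse random graphs is studied in \cite{HHP25}.

In a random geometric graph (RGG) on the circle, the nodes are drawn from a density $f$ and are joined when their distance is at most $r_n$. Yuan \cite{Y24} found a non-normal limit law for $\F$ in a dense uniform RGG. In \cite{Y26} he treated smooth positive densities with $r_n\to0$ and $nr_n\to\infty$. His weak law of large numbers (WLLN) gives, for each $\eps>0$,
\begin{equation}\label{pn}
p_n(\eps):=\PP\left(\left|\frac{\F}{a_n+1/4}-1\right|>\eps\right)\to0,
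\qquad a_n:=\frac{nr_n^3}{3}\int_0^1 f'(z)^2\,dz.
\end{equation}
The proof is a second moment argument. It leaves open how small $p_n(\eps)$ is, and whether the convergence is almost sure.

In this paper we find the exact asymptotics of $\log p_n(\eps)$ for positive $C^2$ densities and the same radii (Theorem \ref{rate}). Table \ref{tab} lists the orders and the configurations that give the lower bounds. There is a transition at expected degree of order $\sqrt n$, which is not visible in \eqref{pn}. Above it the constants come from explicit formulas. At and below it they are given by variational problems, which we do not solve in closed form.

\begin{table}[h]
\centering
\caption{The probability of a fixed relative deviation.}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
Regime & Order of $-\log p_n(\eps)$ & Configuration\\
\hline
$nr_n^2\to0$ & $\sqrt n\log(1/(r_n\sqrt n))$ & one cluster of $\Theta(\sqrt n)$ nodes\\
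$nr_n^2=\Theta(1)$ & $\sqrt n$ & fluctuations and local defects\\
$nr_n^2\to\infty$, $a_n=O(1)$ & $1/r_n$ & fluctuations all around the circle\\
$a_n\to\infty$ & $nr_n^2$ & one ripple at a mode of $f$\\
\hline
\end{tabular}
\end{table}

These rates lead to a further contrast between uniform and nonuniform RGGs (Theorem \ref{strong}). If $f$ is nonuniform, the exponent has order at least $n^{1/3}$, so the strong law (SLLN) holds. If $f$ is uniform, the graphs are built from one sequence of nodes, and $r_n$ is nonincreasing, then the strong law holds exactly when $r_n\log\log n\to0$. For example, with $r_n=(\log\log n)^{-1/2}$ the index tends to $1/4$ in probability, while almost surely $\liminf\F=0$ and $\limsup\F=\infty$.

The closest earlier work on tails is that of Chatterjee and Harel \cite{CH20}, who showed that the upper tail of the edge count of an RGG is produced by one large clique. Our planted cluster follows their idea. An isolated clique contributes nothing to $\F$, however, and an extremal problem for unit interval graphs takes its place. Large deviations of other geometric functionals are treated in \cite{HW23,HO26}. Den Hollander and Parvaneh \cite{HP26} study large deviations for the signs of the friendship biases in Galton--Watson trees. We know of no earlier large deviation result for $\F$ in an RGG. Our Gaussian rate function has the Szeg\H o form known for quadratic functionals of stationary Gaussian processes \cite{BD97}. Strong approximation by weighted chi-square sums was used for kernel density estimators by Gin\'e and Mason \cite{GM04}. The description of almost sure limits through a rate function goes back to Erd\H os and R\'enyi \cite{ER70}.

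Section \ref{pre} contains the definitions and states the lemmas. Sections \ref{low} and \ref{up} treat the lower and upper tails. The two main theorems are in Section \ref{main}, and the lemmas are proved in Section \ref{proofs}.

\medskip
\noindent Notations: We write $r=r_n$ and $k=nr_n$. The positive constants $c,C$ depend only on $f$, unless further dependence is shown by subscripts. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on all fixed parameters, unless we say otherwise. The relation $x_n\sim y_n$ means $x_n/y_n\to1$. For a function, $\|\cdot\|$ is the uniform norm. We abbreviate ``large deviation principle'' to LDP.

\section{Preliminaries}\label{pre}

\begin{Definition}
In a graph $G$ with degrees $d_i$, let $\Delta_i=d_i^{-1}\sum_{j\sim i}d_j-d_i$, with $\Delta_i=0$ for an isolated node. Put $S(G)=\sum_i\Delta_i$. If $G$ has $n$ nodes, its friendship paradox index is $\F=S(G)/n$.
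\end{Definition}

Grouping the terms by edges, as in \cite{CKN21}, gives
\begin{equation}\label{edge}
S(G)=\sum_{\{i,j\}\in E(G)}\frac{(d_i-d_j)^2}{d_id_j}.
\end{equation}
Thus every edge makes a nonnegative contribution. If $G$ has $m$ nodes, then $\Delta_i\le m$, so $S(G)\le m^2$.

\begin{Definition}
Let $X_1,\dots,X_n$ be independent with density $f$ on the circle $\mathbb R/\mathbb Z$. The graph $\mathcal G_n(f,r_n)$ joins $i\ne j$ when the circular distance between $X_i$ and $X_j$ is at most $r_n$. From now on $\F$ is the index of this graph.
\end{Definition}

\begin{Assumption}\label{A}
The density $f$ is positive and twice continuously differentiable on the circle. Moreover, $r_n\to0$ and $nr_n\to\infty$.
\end{Assumption}

This assumption is in force throughout. It is implied by the assumption of \cite{Y26}, which asks for a bounded fourth derivative. Our proofs do not use the results of \cite{Y26}.

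\medskip
\noindent{\bf Three rate functions.} The first describes small fluctuations of the node positions. Let
\[
\sigma(\xi)=2\left(\frac{\sin\xi}{\xi}\right)^2\left(1-\frac{\sin\xi}{\xi}\right),
\qquad \theta_f=\frac{27}{16\max f}.
\]
For $\theta<\theta_f$ and $x\in\mathbb R$, define
\[
\Lambda_f(\theta)=-\frac1{4\pi}\int_0^1\!\!\int_{\mathbb R}\log\big(1-2\theta f(z)\sigma(\xi)\big)\,d\xi\,dz,
\qquad I_f(x)=\sup_{\theta<\theta_f}\{\theta x-\Lambda_f(\theta)\}.
\]
We write $\Lambda_1$ and $I_1$ when $f$ is uniform, and put $I_f^+(x)=I_f(\max\{x,1/4\})$.

The second describes a dense cluster. A unit interval graph is a graph on finitely many points of the line, in which points at distance at most $1$ are joined. For such a graph $G$ with $m$ nodes, put
\[
\psi(G)=\frac1{m^2}\sum_{\{i,j\}\in E(G)}\frac{(d_i-d_j)^2}{(d_i+1)(d_j+1)},
\qquad \psi_*=\sup_G\psi(G).
\]

The third combines fluctuations with local defects. A \emph{profile} is a function $\rho:\mathbb R\to[0,\infty)$ that equals a constant $\phi\in[\min f,\max f]$ outside a bounded interval and has finite entropy
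\[
\mathcal H(\rho)=\int_{\mathbb R}\big(\rho\log(\rho/\phi)-\rho+\phi\big).
\]
With $D(t)=\int_{t-1}^{t+1}\rho$, the continuous version of \eqref{edge} is
\[
\mathcal S(\rho)=\iint_{0<u-t<1}\frac{(D(t)-D(u))^2}{D(t)D(u)}\rho(t)\rho(u)\,dt\,du.
\]
The integrand is zero where $D(t)D(u)=0$. Let $\mathcal S_L(\rho)$ be the same integral restricted to $0\le t<L$. For $\gamma>0$, define
\[
J_{f,\gamma}(x)=\inf\Big\{I_f^+\Big(x-\gamma\sum_i\mathcal S(\rho_i)\Big)+\gamma\sum_i\mathcal H(\rho_i)\Big\},
\]
where the infimum is over finite, possibly empty, families of profiles.

\medskip
\noindent{\bf Blocks.} We always choose first a large integer $L$, then $\delta\in(0,1/L]$, and then a large $n$. Put $M=\lfloor1/((L+4)r)\rfloor$. Given an offset $z_0$, let $z_b=z_0+b/M$ for $1\le b\le M$. \emph{Block} $b$ is the arc $\{z_b+rt:-1\le t\le L+2\}$, and $t$ is its local coordinate. Consecutive blocks are separated by gaps of length between $r$ and $2r$. All estimates below are uniform in $z_0$ and $b$.

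Let $E_b$ be the set of edges $(i,j)$ whose local coordinates satisfy $0\le t_i<L$ and $t_i<t_j\le t_i+1$. We call $i$ the left end of the edge. The variable
\[
W_b=\frac1k\sum_{(i,j)\in E_b}\frac{(d_i-d_j)^2}{d_id_j}
\]
depends only on the nodes in block $b$. Consider $\lceil1/r\rceil$ equally spaced offsets. Every edge belongs to $\bigcup_bE_b$ for at least $ML$ of them, and $ML/\lceil1/r\rceil\to L/(L+4)$. Hence
\begin{equation}\label{shift}
r\sum_bW_b\le\F\ \text{ for every offset},\qquad
r\sum_bW_b\ge\Big(1-\frac4L\Big)\F\ \text{ for one of these offsets}.
\end{equation}

Let $N_b(t)$ count the nodes with local coordinate in $[-1,t]$, and put
\[
Z_b(t)=\frac1{\sqrt k}\Big(N_b(t)-k\int_{-1}^tf(z_b+ru)\,du\Big),
\qquad Y_b(t)=Z_b(t+1)-Z_b(t-1).
\]
The block is \emph{good} if $\|Z_b\|\le\delta\sqrt k$, and \emph{bad} otherwise. Let $\chi_b$ be the indicator that it is good. Define
\begin{gather*}
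U_b=\chi_b\sum_{(i,j)\in E_b}\frac{(Y_b(t_i)-Y_b(t_j))^2}{d_id_j},\\
\U=r\sum_bU_b,\qquad \D=\Big|r\sum_b\chi_bW_b-\U-a_n\Big|.
\end{gather*}
Thus $\U$ is the part of the index due to fluctuations of the degrees. The variable $\D$ is the error made in replacing the remaining contribution of the good blocks by $a_n$.

For an arc $\Gamma$, let
\[
V(\Gamma)=k^{-1/2}\sup_{\Gamma'}\Big|\#\{i:X_i\in\Gamma'\}-n\int_{\Gamma'}f\Big|,
\]
where $\Gamma'$ runs over the subarcs of $\Gamma$. Let $V_b$ be the sum of the values of $V$ on the two end arcs of block $b$ of length $3r$.

Under $\tP$, the nodes form a Poisson process of intensity $nf$, so the blocks are independent. The usual comparison between $\PP$ and $\tP$ loses a factor $\sqrt n$, which is too much when $r$ decays slowly. The gaps allow us to avoid this loss.

\begin{Lemma}\label{depois}
Let the event $E$ be determined by the set of nodes in a union $A$ of blocks. Then $\PP(E)\le C_L\tP(E)$. Suppose also that on $E$ the number of nodes in $A$ is within $y\sqrt n$ of $n\int_Af$, where $y=o(\sqrt n)$. Then $\PP(E)\ge c_Le^{-C_Ly^2}\tP(E)$.
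\end{Lemma}

Together with \eqref{shift}, this gives, for all $y>0$,
\begin{equation}\label{reduce}
\PP(\F>y)\le\frac{C_L}{r}\sup_{z_0}\tP\Big(r\sum_bW_b>(1-4/L)y\Big).
\end{equation}

\begin{Lemma}\label{crude}
Let $\ell\ge1$ be fixed.
\begin{enumerate}
\item[(a)] The edges with left end in $[z,z+\ell r)$ contribute at most $C\ell k(V(\Gamma)^2+a_n)$ to \eqref{edge}, where $\Gamma=[z-r,z+(\ell+2)r]$.
\item[(b)] If $\Gamma$ has length at most $\ell r$, then $\tP(V(\Gamma)>t)\le2\exp(-c\min\{t^2/\ell,t\sqrt k\})$. In particular, a block is bad with $\tP$-probability at most $2e^{-c_{L,\delta}k}$.
\end{enumerate}
\end{Lemma}

The next lemma describes the Gaussian limit of a block. Let $B$ be a standard Brownian motion on $[-1,L+2]$ with $B(-1)=0$. For a continuous function $h$ on this interval, put
\[
Q_L(h)=\frac14\int_0^L\!\!\int_0^1\big(h(t+u+1)-h(t+u-1)-h(t+1)+h(t-1)\big)^2du\,dt.
\]

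\begin{Lemma}\label{gauss}
\begin{enumerate}
\item[(a)] There is a positive operator $K_L$ on $L^2[-1,L+2]$ with trace $L/4$ such that $Q_L(h)=\langle h',K_Lh'\rangle$ for $h\in H^1[-1,L+2]$. Its norm is at most $8/27$ and tends to $8/27$ as $L\to\infty$.
\item[(b)] Let $\Lambda_{f,L}(\theta)=(L+4)^{-1}\int_0^1\log\EE e^{\theta f(z)Q_L(B)}dz$. For $\theta<\theta_f$, we have $\Lambda_{f,L}(\theta)\to\Lambda_f(\theta)$ and $\Lambda_{f,L}'(\theta)\to\Lambda_f'(\theta)$.
\item[(c)] The function $\Lambda_f'$ is an increasing bijection from $(-\infty,\theta_f)$ to $(0,\infty)$, and $\Lambda_f'(0)=1/4$.
\end{enumerate}
\end{Lemma}

It follows that $I_f$ is finite and strictly convex on $(0,\infty)$ and vanishes only at $1/4$. It tends to infinity as $x\to\infty$. Since $\Lambda_f(-\infty)=-\infty$, it also tends to infinity as $x\downarrow0$, and it is infinite for $x\le0$. The functions $I_f^+$ and $J_{f,\gamma}$ are nondecreasing and $\theta_f$-Lipschitz.

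\begin{Lemma}\label{block}
Under $\tP$, consider a sequence of blocks with $f(z_b)\to\phi$.
\begin{enumerate}
\item[(a)] The triple $(Z_b,U_b,\chi_b)$ converges in law to $(\sqrt\phi B,\phi Q_L(B),1)$.
\item[(b)] If $s\to\infty$ and $s=o(k)$, then $\log\tP(U_b>s)\sim-s/(2\phi\|K_L\|)$.
\item[(c)] The variables $W_b/k$ satisfy the LDP with speed $k$ and good rate function $w\mapsto\inf\{\mathcal H(\rho):\mathcal S_L(\rho)=w\}$. The infimum is over profiles equal to $\phi$ outside $[-1,L+2]$.
\item[(d)] If $\theta<\theta_f$ and $\delta$ is small enough in terms of $L$ and $\theta$, then $\tE e^{\theta U_b}$ is bounded, uniformly over all blocks and all large $n$.
\end{enumerate}
\end{Lemma}

The following two lemmas concern all blocks together. They remain true if a bounded number of prescribed blocks is left out of all sums and events.

\begin{Lemma}\label{drift}
Let $\eps,R>0$. If $L$ is large enough, then for each $\delta$ and all large $n$,
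\[
\tP\big(\D>\eps(1+a_n)\big)\le e^{-R(1+a_n)/r}.
\]
If $a_n\to0$, then also $W_b-U_b\to0$ in $\tP$-probability.
\end{Lemma}

\begin{Lemma}\label{bulk}
Let $y,\eps>0$. The following hold for large $L$, small $\delta$ and large $n$.
\begin{enumerate}
\item[(a)] If $y\ge1/4$, then $\tP(\U\ge y)\le e^{-(I_f(y)-\eps)/r}$. If $y\le1/4$, the same bound holds for $\tP(\U\le y)$.
\item[(b)] There is an event $\mathcal B_y$, determined by the nodes in the blocks, with $\tP(\mathcal B_y)\ge e^{-(I_f(y)+\eps)/r}$. On $\mathcal B_y$ all blocks are good, $|\U-y|\le\eps$, and the total number of nodes in the blocks is within $o(\sqrt{n/r})$ of its mean. If $y\le1/4$, then also $r\sum_bV_b^2\le\eps$ on $\mathcal B_y$.
\end{enumerate}
\end{Lemma}

The last lemma bounds the contribution of a cluster.

\begin{Lemma}\label{extremal}
We have $79/1344\le\psi_*\le1$. Uniformly over unit interval graphs with $m$ nodes, $S(G)\le(\psi_*+o(1))m^2$ as $m\to\infty$.
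\end{Lemma}

\section{The lower tail of the friendship paradox}\label{low}

When the index has a finite limit, one formula describes its lower tail at every degree of sparsity. Recall that $a_n=0$ for the uniform density.

\begin{Proposition}\label{lower}
Suppose Assumption \ref{A} holds and $a_n\to a<\infty$. For $0<x<1/4$,
\[
r_n\log\PP(\F<a+x)\to-I_f(x).
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition \ref{lower}]
{\bf Step 1: the upper bound.} Let $0<\eps<(1/4-x)/2$. By \eqref{shift}, $\F\ge\U+a_n-\D$. For large $n$, the event $\F<a+x$ therefore implies $\U\le x+2\eps$ or $\D>\eps$. Lemmas \ref{depois}, \ref{drift} and \ref{bulk}(a) give
\[
\limsup r\log\PP(\F<a+x)\le-I_f(x+2\eps)+\eps.
\]
Now let $\eps\to0$.

{\bf Step 2: the lower bound.} For any $y>0$, let $\mathcal B_y'=\mathcal B_y\cap\{\D\le\eps\}$. By Lemma \ref{drift} with a large $R$, the second condition removes a negligible part of $\mathcal B_y$. Passing from $\tP$ to $\PP$ by Lemma \ref{depois} costs a factor $e^{-o(1/r)}$. Thus
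\begin{equation}\label{plant}
\PP(\mathcal B_y')\ge e^{-(I_f(y)+2\eps)/r},\qquad
\Big|r\sum_bW_b-a-y\Big|\le3\eps\ \text{ on }\mathcal B_y'.
\end{equation}

Take $y\in(0,x)$. We must control the edges outside $\bigcup_bE_b$. Their left ends lie in the arcs $[z_b+Lr,z_{b+1})$, which have length at most $5r$. Let $\Gamma_b$ be the gap after block $b$. Lemma \ref{crude}(a) and the subadditivity of $V$ give
\begin{equation}\label{gaps}
\F-r\sum_bW_b\le Cr\sum_b\big(V_b^2+V(\Gamma_b)^2+a_n\big).
\end{equation}

Condition on a configuration in the blocks that belongs to $\mathcal B_y'$. The remaining $n'$ nodes are independent, with density proportional to $f$ on the gaps. Since $n'$ is within $o(\sqrt{n/r})$ of its mean, the conditioning changes the expected count of each subarc of $\Gamma_b$ by $o(r\sqrt{n/r})=o(\sqrt k)$.

If $N(t)$ is the counting function of $n'$ uniform points on $[0,1]$, then $(N(t)-n't)/(1-t)$ is a martingale. Doob's inequality gives $\EE\sup_{t\le p}(N(t)-n't)^2\le8n'p$ for $p\le1/2$. Hence the conditional expectation of $V(\Gamma_b)^2$ is at most $C$.

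Since $rM\le1/L$, the right side of \eqref{gaps} has conditional expectation at most $C\eps+C(1+a)/L$. Choose $\eps$ small and $L$ large in terms of $x-y$. Markov's inequality then gives $\PP(\F<a+x\mid\mathcal B_y')\ge1/2$. Combine this with \eqref{plant}, let $\eps\to0$, and then let $y\uparrow x$.
\end{proof}

\section{The upper tail of the friendship paradox}\label{up}

A cluster of $\Theta(\sqrt n)$ nodes can raise the index by a constant. When $nr_n^2\to0$, such a cluster is more likely than a change of the fluctuations around the whole circle.

\begin{Proposition}\label{upper}
Suppose Assumption \ref{A} holds and $a_n\to a<\infty$. Let $x>1/4$.
\begin{enumerate}
\item[(i)] If $nr_n^2\to\infty$, then $r_n\log\PP(\F>a+x)\to-I_f(x)$.
\item[(ii)] If $nr_n^2\to\gamma\in(0,\infty)$, then $r_n\log\PP(\F>x)\to-J_{f,\gamma}(x)$, and $J_{f,\gamma}(x)>0$.
\item[(iii)] If $nr_n^2\to0$, then
\[
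\log\PP(\F>x)\sim-\sqrt{\frac{x-1/4}{\psi_*}}\,\sqrt n\,\log\frac1{r_n\sqrt n}.
\]
\end{enumerate}
\end{Proposition}

In cases (ii) and (iii) we automatically have $a=0$.

\begin{proof}[\bf Proof of Proposition \ref{upper}]
{\bf Step 1: case (i).} Here $1/r=o(k)$. By Lemma \ref{crude}(b), the event that some block is bad is negligible at speed $1/r$. If all blocks are good, then $r\sum_bW_b\le\U+a_n+\D$. The upper bound follows from \eqref{reduce} and Lemmas \ref{drift} and \ref{bulk}(a). For the lower bound, use \eqref{shift} and \eqref{plant} with $y>x$ and $3\eps<y-x$. Then let $\eps\to0$ and $y\downarrow x$.

{\bf Step 2: case (ii).} Now $rk\to\gamma$. Fix $\eps>0$ and $R>I_f(x)+1$, and take $L\ge4x/\eps$ large and $\delta$ small. The probability of more than $q$ bad blocks is at most $(2Me^{-c_{L,\delta}k})^q$. This is below $e^{-R/r}$ for a suitable fixed $q$. By \eqref{reduce} and Lemma \ref{drift}, it suffices to bound
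\begin{equation}\label{critical}
\tP\Big(\Sigma+r\sum_{b\notin\mathcal T}U_b>x-3\eps\Big),\qquad \Sigma=r\sum_{b\in\mathcal T}W_b,
\end{equation}
uniformly over offsets and sets $\mathcal T$ of at most $q$ blocks. Indeed, there are only $e^{o(1/r)}$ such sets.

Passing to a subsequence, we may assume that the size of $\mathcal T$ is constant and that the positions of its blocks converge. By independence, \eqref{critical} is at most
\[
\sum_{j=0}^{\lceil x/\eps\rceil}\tP(\Sigma\ge j\eps)\,\tP\big(\U\ge x-(j+4)\eps\big).
\]
Lemma \ref{block}(c) and the inequality $\mathcal S_L\le\mathcal S$ give
\[
\limsup r\log\tP(\Sigma\ge j\eps)\le-\inf\Big\{\gamma\sum_i\mathcal H(\rho_i):\gamma\sum_i\mathcal S(\rho_i)\ge(j-1)\eps\Big\}.
\]
Apply Lemma \ref{bulk}(a) to the second factors. We obtain
\[
\limsup r\log\PP(\F>x)\le-J_{f,\gamma}(x-5\eps)+\eps,
\]
and we let $\eps\to0$.

For the lower bound, fix profiles $\rho_1,\dots,\rho_q$ with constants $\phi_1,\dots,\phi_q$. For large $L$ we may translate them so that $\rho_i=\phi_i$ outside $[2,L-1]$. Then $\mathcal S_L(\rho_i)=\mathcal S(\rho_i)$. Choose distinct blocks $b_i$ with $f(z_{b_i})\to\phi_i$. By Lemma \ref{block}(c),
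\[
\tP\big(W_{b_i}/k>\mathcal S(\rho_i)-\eps\big)\ge e^{-k(\mathcal H(\rho_i)+o(1))}.
\]
By Lemma \ref{crude}(b), this remains true if we also require that the block contain $O(k)$ nodes.

On the other blocks impose $\mathcal B_y\cap\{\D\le\eps\}$, where $y>\max\{x-\gamma\sum_i\mathcal S(\rho_i),1/4\}$. For small $\eps$ these conditions imply $\F>x$. Since $k=o(\sqrt{n/r})$, Lemma \ref{depois} gives
\[
\liminf r\log\PP(\F>x)\ge-I_f(y)-\gamma\sum_i\mathcal H(\rho_i)-\eps.
\]
Let $\eps\to0$ and optimize over $y$ and the profiles. This proves the limit in (ii).

Since $k=\Theta(1/r)$, the upper bound argument of Step 1 still shows that $\PP(\F>x)$ is exponentially small in $1/r$. Hence $J_{f,\gamma}(x)>0$.

{\bf Step 3: the upper bound in case (iii).} Put $u=1/(r\sqrt n)\to\infty$. Then $\sqrt n\log u=o(1/r)$. Let $m_b$ be the number of nodes in block $b$, and set $R=e^2(L+3)\max f$. Define $W_b'=W_b\mathbf 1\{m_b\le Rk\}$.

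If $m_b\le Rk$, the value of $V$ on the block is at most $R\sqrt k$. Lemma \ref{crude} therefore gives $\tE e^{c_LW_b'}\le C_L$. By Lemmas \ref{block}(a) and \ref{drift}, $\tE W_b'=Lf(z_b)/4+o(1)$. Thus $r\sum_b\tE W_b'\to L/(4L+16)$, and Bernstein's inequality yields
\begin{equation}\label{light}
\tP\Big(\frac14-\frac1L<r\sum_bW_b'<\frac14\Big)\ge1-e^{-c_L/r}.
\end{equation}
The same estimate holds with one block left out.

If $m_b>Rk$, apply Lemma \ref{extremal} to the graph induced on the block. For fixed $\eps\in(0,1)$ it gives $rW_b\le(\psi_*+\eps)m_b^2/n$. Define
\[
s^2=\frac{(1-4/L)x-1/4}{\psi_*+\eps},\qquad \bar m=s\sqrt n,\qquad
T_b=\min\{m_b,\bar m\}^2\,\mathbf 1\{m_b>Rk\}.
\]
By \eqref{reduce} and \eqref{light}, it remains to bound $\tP(\sum_bT_b\ge\bar m^2)$.

Put $g(m)=m\log(em/(Rk))$. Since $\tE m_b\le Rk/e^2$, we have $\tP(m_b=m)\le e^{-g(m)}$. On $[Rk,\infty)$ the function $g$ is increasing, $g(m)\ge m$, and $g(m)/m^2$ is decreasing. Take $\theta=(1-\eps)g(\bar m)/\bar m^2$. Then $\theta\min\{m,\bar m\}^2\le(1-\eps)g(m)$ on this interval. Using $e^t\le1+te^t$, we get, for large $n$,
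\[
\tE e^{\theta T_b}\le1+\theta\sum_{m>Rk}m^2e^{-\eps m}\le1+\theta.
\]
As $M=o(n)$, it follows that
\[
\tP\Big(\sum_bT_b\ge\bar m^2\Big)\le e^{-\theta(\bar m^2-M)}
=\exp\big(-(1-\eps+o(1))s\sqrt n\log u\big).
\]
The factor $1/r\le n$ in \eqref{reduce} is negligible. Let $L\to\infty$ and $\eps\to0$.

{\bf Step 4: the lower bound in case (iii).} Fix a unit interval graph $G$ with $q$ nodes and $\psi(G)>0$. Fix $s>0$ with $s^2\psi(G)>x-1/4$. After a slight contraction and perturbation, the points representing $G$ are distinct and no two are at distance exactly $1$. For large $L$ there are therefore disjoint intervals $\Gamma_1,\dots,\Gamma_q\subset(0,L)$, of length less than $1$, such that any choice of one point from each represents $G$.

Put $h=\lceil s\sqrt n/q\rceil$. Require the first block to contain exactly $h$ nodes with local coordinate in each $\Gamma_i$, and no other nodes. This event has $\tP$-probability
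\[
e^{-O(k)}\big(\Theta(k)^h/h!\big)^q=\exp\big(-(s+o(1))\sqrt n\log u\big).
\]
The nodes in $\Gamma_i$ then have degree $h(d_i+1)-1$, where $d_i$ is the degree in $G$. Each edge of $G$ gives $h^2$ edges, so $rW_1\ge h^2q^2\psi(G)/n\ge s^2\psi(G)$.

By \eqref{light} and Chebyshev's inequality, with probability at least $1/2$ the other blocks contribute more than $1/4-1/L$ to $\F$ and have a total count within $2\sqrt n$ of its mean. For large $L$ we then have $\F>x$. Lemma \ref{depois} applies with $y=O(1)$. Optimizing over $s$ and $G$ completes the proof.
\end{proof}

It remains to treat the case $a_n\to\infty$, called relatively dense in \cite{Y26}. Here a single block supplies the deviation.

\begin{Proposition}\label{dense}
Suppose Assumption \ref{A} holds and $a_n\to\infty$. For each $\eps>0$,
\[
\log p_n(\eps)\sim-\eps\,\theta_f\,a_n/r_n.
\]
\end{Proposition}

\begin{proof}[\bf Proof of Proposition \ref{dense}]
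Put $s_n=a_n/r$, so that $1/r=o(s_n)$ and $s_n=o(k)$. Fix $\eta\in(0,\eps/4)$. Let $\mathcal N$ be the event that $\D>\eta a_n$ or that some block is bad. By Lemmas \ref{depois}, \ref{crude}(b) and \ref{drift}, for large $L$ its probability under either law is at most $e^{-4\eps\theta_fs_n}$. Outside $\mathcal N$,
\begin{equation}\label{densebound}
\U+(1-\eta)a_n\le r\sum_bW_b\le\U+(1+\eta)a_n.
\end{equation}
By \eqref{shift}, a downward deviation can occur only on $\mathcal N$.

For an upward deviation, \eqref{reduce} and \eqref{densebound} reduce the problem, for large $L$, to the event $\U>(\eps-2\eta)a_n$. Let $0<\theta<\theta_f$. Lemma \ref{block}(d) bounds the $\tP$-probability of this event by
\[
\exp\big(-\theta(\eps-2\eta)s_n+O(M)\big).
\]
Letting $\theta\uparrow\theta_f$ and $\eta\downarrow0$ proves the upper bound.

For the lower bound, choose the offset so that $f(z_1)=\max f$, and put $s=(\eps+2\eta)s_n$. By Lemmas \ref{block}(b) and \ref{crude}(b), for a large constant $R$,
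\[
\log\tP\big(U_1>s,\ \|Z_1\|\le R\sqrt s\big)\sim-\frac{s}{2\|K_L\|\max f}.
\]
Lemma \ref{depois} applies to this block with $y^2=R^2sr=o(s)$, so the same asymptotics hold under $\PP$. On this event and outside $\mathcal N$, we have $\F>(1+\eps+\eta)a_n$. Finally, let $L\to\infty$ and $\eta\downarrow0$, and use Lemma \ref{gauss}(a).
\end{proof}

\section{The rate in the WLLN, and the SLLN}\label{main}

The three propositions determine the rate in \eqref{pn}.

\begin{Theorem}\label{rate}
Suppose Assumption \ref{A} holds, and fix $\eps>0$. Then $-\log p_n(\eps)=\Theta(v_n)$, where
\[
v_n=\begin{cases}
\sqrt n\,\log\big(e/(r_n\sqrt n)\big),& r_n\le n^{-1/2},\\
(1+a_n)/r_n,& r_n>n^{-1/2}.
\end{cases}
\]
More precisely, put $x_\pm=1/4\pm\eps(a+1/4)$ when $a_n\to a<\infty$. Then
\[
-\log p_n(\eps)\sim
\begin{cases}
\displaystyle\sqrt{\frac{\eps n}{4\psi_*}}\,\log\frac1{r_n\sqrt n},& nr_n^2\to0,\\[3mm]
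\min\{I_f(x_-),J_{f,\gamma}(x_+)\}/r_n,& nr_n^2\to\gamma\in(0,\infty),\\[2mm]
\min\{I_f(x_-),I_f(x_+)\}/r_n,& nr_n^2\to\infty,\ a_n\to a<\infty,\\[2mm]
\displaystyle\frac{9\eps\,nr_n^2}{16\max f}\int_0^1f'(z)^2dz,& a_n\to\infty.
\end{cases}
\]
\end{Theorem}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
The last case is Proposition \ref{dense}. The others follow from Propositions \ref{lower} and \ref{upper}, since the rates there are continuous in $x$. If $x_-\le0$, the lower tail is negligible because $I_f(0+)=\infty$. In the first case it is negligible because $\sqrt n\log(1/(r\sqrt n))=o(1/r)$.

All these proofs apply along subsequences. Every subsequence has a further subsequence in one of the four cases, and this gives the first assertion.
\end{proof}

In particular $v_n=o(n)$, so the convergence in \eqref{pn} is never exponential in $n$. The tails also detect nonuniformity when the limit of the index does not. Indeed, $\Lambda_f(\theta)=\int_0^1\Lambda_1(\theta f(z))dz$. By Jensen's inequality, $I_f(x)<I_1(x)$ for every nonuniform $f$ and every positive $x\ne1/4$.

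As an example, take the von Mises density $f(z)=e^{\kappa\cos(2\pi z-\mu)}/\mathcal I_0(\kappa)$ with $\kappa>0$, where $\mathcal I_\nu$ is the modified Bessel function. Then $\int f'^2=2\pi^2\kappa\,\mathcal I_1(2\kappa)/\mathcal I_0(\kappa)^2$. If $r_n\to0$ and $nr_n^3\to\infty$, Theorem \ref{rate} gives
\[
\log p_n(\eps)\sim-\frac{9\pi^2\kappa\,\mathcal I_1(2\kappa)}{8e^\kappa\,\mathcal I_0(\kappa)}\,\eps\,nr_n^2.
\]

We now turn to almost sure convergence. Set $I_1(\infty)=\infty$.

\begin{Theorem}\label{strong}
Suppose Assumption \ref{A} holds, and build all the graphs from one independent sequence $X_1,X_2,\dots$ with density $f$.
\begin{enumerate}
\item[(a)] If $f$ is nonuniform, then $\F/(a_n+1/4)\to1$ almost surely.
\item[(b)] Let $f$ be uniform and $r_n$ be nonincreasing. Put $\zeta=\limsup r_n\log\log n\in[0,\infty]$. Almost surely, the set of limit points of $(\F)$ is
\[
\{x\in[0,\infty]:I_1(x)\le\zeta\}.
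\]
In particular, $\F\to1/4$ almost surely if and only if $\zeta=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}[\bf Proof of Theorem \ref{strong}]
If $f$ is nonuniform, then $v_n\ge cn^{1/3}$. Part (a) follows from the Borel--Cantelli lemma. We prove (b) in three steps.

{\bf Step 1: a Gaussian model.} We use the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT75}. On a suitable probability space there are independent Brownian bridges $B_i$ such that, almost surely,
\[
\sup_{0\le z\le1}\Big|\sum_{i\le n}\big(\mathbf 1\{X_i\le z\}-z-B_i(z)\big)\Big|=O(\log^2n).
\]
Extend the bridge $\alpha_n=n^{-1/2}\sum_{i\le n}B_i$ periodically. Put $\Upsilon_n(z)=\alpha_n(z+r)-\alpha_n(z-r)$ and
\[
G_n=\frac1{4r^2}\int_0^1\!\!\int_0^r\big(\Upsilon_n(z+u)-\Upsilon_n(z)\big)^2du\,dz.
\]
Parseval's identity gives
\[
G_n=\frac{|\beta(n)|_{r_n}^2}{n},\qquad |v|_r^2:=r\sum_{j\in\mathbb Z\setminus\{0\}}\sigma(2\pi jr)v_j^2.
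\]
Here $\beta_j(n)$ and $\beta_{-j}(n)$, for $j\ge1$, are the integrals of $\sqrt2\cos2\pi jz$ and $\sqrt2\sin2\pi jz$ against $\sqrt n\,d\alpha_n$. They are independent random walks with standard normal steps.

Let $g$ be a sequence of independent standard normal variables. For $\theta<27/16$, as $r\to0$,
\[
r\log\EE e^{\theta|g|_r^2/r}=-\frac r2\sum_{j\ne0}\log\big(1-2\theta\sigma(2\pi jr)\big)\to\Lambda_1(\theta).
\]
By Lemma \ref{gauss}(c), Chernoff's bound and exponential tilting show that $|g|_r^2$ satisfies the LDP with speed $1/r$ and rate function $I_1$.

We claim that $\F-G_n\to0$ almost surely. Along the indices with $r_n<(\log n)^{-2}$, both variables tend to $1/4$. This follows from Theorem \ref{rate}, the LDP just stated, and the Borel--Cantelli lemma.

For the other indices, divide the circle into $\lceil n^{1/4}\rceil$ equal arcs. Gaussian tail bounds show that, almost surely for large $n$, we have $\|\alpha_n\|\le\log n$, and $\alpha_n$ varies by at most $n^{-1/8}\log n$ on every arc of length $n^{-1/4}$. Each arc of the partition then contains its expected number of nodes up to a factor $1+O(n^{-1/4}\log n)$. Also,
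\[
d_i=2k+\sqrt n\,\Upsilon_n(X_i)+O(\log^2n)=2k\big(1+O(n^{-1/3})\big).
\]
Insert these estimates in \eqref{edge}, and compare the sum with the integral defining $G_n$ on each pair of arcs. The pairs meeting the boundary of the strip $\{(z,z+u):0<u<r\}$ have total area $O(n^{-1/4})$. Since $r^{-2}\le\log^4n$, we obtain $\F-G_n=O(n^{-1/8}\log^6n)$. This proves the claim, so it suffices to study $G_n$.

{\bf Step 2: there are no other limit points.} We may assume $\zeta<\infty$. Fix $q\in(1,2)$. Starting from a large $n_1$, let $n_{l+1}$ be the least $n>n_l$ with $n>qn_l$ or $r_n<r_{n_l}/q$. Write $h_l=r_{n_l}$. The ratio $n_l/h_l$ grows by a factor at least $q$ at each step, and it is at most $n_l^2$. Hence $\log\log n_l\ge\log l-O(1)$, and
\begin{equation}\label{sum}
\sum_le^{-R/h_l}<\infty\qquad\text{for every }R>\zeta.
\end{equation}
By the LDP, almost surely all limit points of $(G_{n_l})$ lie in $\{I_1\le\zeta\}$.

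To pass to all $n$, we use the bound
\begin{equation}\label{chi}
\PP\Big(\sum_jw_jg_j^2\ge\eps\Big)\le\exp\Big(-\frac{\eps-2\sum_jw_j}{4w}\Big),\qquad 0\le w_j\le w.
\end{equation}
This is Chernoff's bound with parameter $1/(4w)$. For $1/q\le t\le1$, we have
\[
|t\sigma(t\xi)-\sigma(\xi)|\le C\min\{q-1,\xi^{-2}\},\qquad t\sigma(t\xi)\le C\min\{1,\xi^{-2}\}.
\]
Consider the maxima over $n_l\le n<n_{l+1}$ of
\[
\frac1{n_l}\Big||\beta(n_l)|_{r_n}^2-|\beta(n_l)|_{h_l}^2\Big|
\qquad\text{and}\qquad
\frac1{n_l}|\beta(n)-\beta(n_l)|_{r_n}^2.
\]
Both satisfy the tail bound \eqref{chi} with $w=C(q-1)h_l$ and $\sum_jw_j\le C\sqrt{q-1}$. For the second maximum, we apply Doob's inequality to the exponential submartingale in place of Markov's inequality.

If $q$ is close to $1$, each maximum thus exceeds $\eps$ with probability at most $\exp(-c\eps/((q-1)h_l))$. This is summable by \eqref{sum}. Almost surely, for large $l$ and $n_l\le n<n_{l+1}$,
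\[
\Big|\sqrt{nG_n/n_l}-\sqrt{G_{n_l}}\Big|\le2\sqrt\eps,\qquad 1\le n/n_l\le q.
\]
Letting $\eps\to0$ and $q\to1$ completes this step.

{\bf Step 3: all the stated points occur.} If $\zeta=0$, Step 2 is enough. Otherwise it suffices to treat a countable dense set of points $x$ with $I_1(x)<\zeta$. Fix such an $x$, and numbers $I_1(x)<R<R'<\zeta$. Now let $q$ be a large integer, $n_l=q^l$, and $h_l=r_{n_l}$. Define
\[
A_l=\Big\{\Big|\frac{|\beta(n_l)-\beta(n_{l-1})|_{h_l}^2}{n_l-n_{l-1}}-x\Big|<\eps\Big\},
\qquad A_l'=\big\{|\beta(n_{l-1})|_{h_l}^2\le n_{l-1}\big\}.
\]
The events $A_l$ are independent, and $\PP(A_l)\ge e^{-R/h_l}$ for large $l$. By monotonicity of $r_n$, we have $h_l\log l\ge R'$ for infinitely many $l$. For these $l$,
\[
\sum_{j\le l}e^{-R/h_j}\ge l^{1-R/R'}.
\]
The series therefore diverges, and infinitely many $A_l$ occur almost surely.

The event $A_l'$ is independent of $(A_j)_{j\ge l}$, and $\PP(A_l')\to1$. Splitting according to the last $l\in[l_0,l_1]$ for which $A_l$ occurs gives
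\[
\PP\Big(\bigcup_{l=l_0}^{l_1}(A_l\cap A_l')\Big)\ge\inf_{l\ge l_0}\PP(A_l')\;\PP\Big(\bigcup_{l=l_0}^{l_1}A_l\Big).
\]
Hence infinitely many of the events $A_l\cap A_l'$ occur almost surely. On such an event, the triangle inequality gives
\[
\big|\sqrt{G_{n_l}}-\sqrt{(1-1/q)x}\big|\le\sqrt\eps+q^{-1/2}.
\]
Letting $\eps\to0$ and $q\to\infty$ shows that $x$ is a limit point.
\end{proof}

\section{Proof of lemmas}\label{proofs}

\subsection{Proof of Lemma \ref{depois}}

The law $\PP$ is $\tP$ conditioned on having $n$ nodes. Put $\nu=n\int_{A^c}f$. The gaps ensure that $c_Ln\le\nu\le n$. If $A$ contains $n-j$ nodes, the likelihood ratio of the two laws restricted to $A$ is
\[
\frac{e^{-\nu}\nu^j/j!}{e^{-n}n^n/n!},
\]
and it is zero for $j<0$. By Stirling's formula, the ratio is at most $C\sqrt{n/\nu}$. If $|j-\nu|\le y\sqrt n=o(n)$, it is at least
\[
c\exp\big(-j\log(j/\nu)+j-\nu\big)\ge c\,e^{-(j-\nu)^2/\nu}\ge c\,e^{-C_Ly^2}.
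\]
This proves both assertions. \qed

\subsection{Proof of Lemma \ref{crude}}

For (a), a covering by $\lceil\ell\rceil$ arcs reduces the claim to $\ell=1$. Write $V=V(\Gamma)$. The expected counts in the neighborhoods of two adjacent nodes differ by at most $2kr\|f'\|\le C\sqrt{ka_n}$. Therefore $(d_i-d_j)^2\le Ck(V^2+a_n)$ for the edges in question.

If $V\le\sqrt k\min f$, there are at most $Ck^2$ such edges, and their ends have degree at least $ck$. This gives the bound. Otherwise $\Gamma$ contains $m\le C\sqrt kV$ nodes. The contribution is then at most the value of $S$ on the graph induced on $\Gamma$, and so at most $m^2\le CkV^2$.

For (b), note that $\sqrt kV(\Gamma)$ is at most twice the maximum modulus of a compensated Poisson process with total variance at most $C\ell k$. The maximal form of Bernstein's inequality gives the claim. \qed

\subsection{Proof of Lemma \ref{gauss}}

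We use the classical trace argument for Szeg\H o's theorem. Put
\[
g_{t,u}=\mathbf 1_{[t+1,t+1+u]}-\mathbf 1_{[t-1,t-1+u]},\qquad
K_L=\frac14\int_0^L\!\!\int_0^1g_{t,u}\otimes g_{t,u}\,du\,dt.
\]
This operator represents $Q_L$. It has trace $L/4$, because $\int g_{t,u}^2=2u$. If $\lambda_j$ are its eigenvalues, then $Q_L(B)$ has the law of $\sum_j\lambda_jg_j^2$ with independent standard normal $g_j$.

Extending the $t$-integral to $\mathbb R$ gives a convolution operator $K\ge K_L$ on $L^2(\mathbb R)$. Its Fourier multiplier is
\[
\frac14\int_0^1\frac{8\sin^2\xi\,(1-\cos u\xi)}{\xi^2}\,du=\sigma(\xi).
\]
By Plancherel's identity, $(2\pi)^{-1}\int\sigma=1/4$. The function $\sin\xi/\xi$ takes values in $[-1/3,1]$ and attains $2/3$. On this interval $2s^2(1-s)\le8/27$, with equality at $s=2/3$. Thus $\|K_L\|\le\max\sigma=8/27$.

The kernels of $K_L$ and $K$ are bounded and vanish at distance more than $3$ from the diagonal. They agree when one argument lies in $[2,L-1]$. Hence, for each integer $p\ge1$, as $L\to\infty$,
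\[
\operatorname{tr}K_L^p=\frac L{2\pi}\int\sigma^p+O(1).
\]
Consider the measure on $[0,8/27]$ with mass $\lambda_j/L$ at each $\lambda_j$. By the method of moments, it converges weakly to the image of $\sigma(\xi)d\xi/(2\pi)$ under $\sigma$. The support of the limit contains $8/27$, which proves (a).

Integrate the continuous function $v\mapsto-\log(1-2\theta f(z)v)/(2v)$ against these measures, and then integrate over $z$. This gives $\Lambda_{f,L}\to\Lambda_f$. The derivatives converge by convexity, which proves (b).

Finally,
\[
\Lambda_f'(\theta)=\frac1{2\pi}\iint\frac{f(z)\sigma(\xi)}{1-2\theta f(z)\sigma(\xi)}\,d\xi\,dz.
\]
This function is continuous and strictly increasing. It equals $1/4$ at $0$ and tends to $0$ at $-\infty$. Near a maximum point $(z_*,\xi_*)$ of $f(z)\sigma(\xi)$, we have
\[
1-2\theta_ff(z)\sigma(\xi)\le C\big((z-z_*)^2+(\xi-\xi_*)^2\big),
\]
because $f$ is $C^2$. The integral therefore diverges as $\theta\uparrow\theta_f$, which proves (c). \qed

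\subsection{Proof of Lemma \ref{block}}

We use three classical limit theorems for a unit-rate Poisson process $\Pi$. Each holds in the uniform norm on a compact interval, as $k\to\infty$.
\begin{enumerate}
\item The process $(\Pi(kt)-kt)/\sqrt k$ converges in law to Brownian motion.
\item If $s\to\infty$ and $s=o(k)$, then $(\Pi(kt)-kt)/\sqrt{sk}$ satisfies the LDP with speed $s$ and good rate function $\frac12\int h'^2$.
\item The process $\Pi(kt)/k$ satisfies the LDP with speed $k$ and good rate function $\int(h'\log h'-h'+1)$.
\end{enumerate}
The rates are infinite unless $h$ is absolutely continuous with $h(0)=0$, and, in the third statement, nondecreasing. The first statement is Donsker's theorem. The other two are Mogulskii's theorems \cite{M76} for Poisson increments; see also \cite[Chapter 5]{DZ98}.

The process $N_b(t)$ has the law of $\Pi(k\int_{-1}^tf(z_b+ru)du)$, and this integral tends uniformly to $\phi(t+1)$. Thus $Z_b$ converges in law to $\sqrt\phi B$. The rate for $Z_b/\sqrt s$ is $(2\phi)^{-1}\int h'^2$, and the rate for $N_b/k$ at the path $\int_{-1}^t\rho$ is $\mathcal H(\rho)$.

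We apply the contraction principle to maps that depend on $n$. It suffices that $\Phi_n(h_n)\to\Phi(h)$ whenever possible sample paths $h_n$ converge, along a subsequence, to a path $h$ of finite rate. Indeed, each such $h$ then has a ball on which $\Phi_n$ is eventually close to $\Phi(h)$. One ball gives the lower bound, and a finite cover of a level set gives the upper bound.

{\bf Proof of (a) and (b).} Suppose $1\le s=o(k)$ and $Z_b/\sqrt s\to h$ uniformly, with $h$ continuous. Then the block is eventually good, and $N_b(t)/k\to\phi(t+1)$ uniformly. The measure with mass $1/(d_id_j)$ at $(t_i,t_j)$ for each $(i,j)\in E_b$ therefore converges weakly to one quarter of Lebesgue measure on $\{0\le t<L,\ 0<u-t\le1\}$. Hence $U_b/s\to Q_L(h)$.

With $s=1$, the extended continuous mapping theorem proves (a). With $s\to\infty$, the contraction principle gives the LDP for $U_b/s$, with rate
\[
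\inf\Big\{\frac1{2\phi}\int h'^2:Q_L(h)=w\Big\}=\frac{w}{2\phi\|K_L\|},\qquad w\ge0.
\]
This proves (b).

{\bf Proof of (c).} Suppose $N_b(t)/k\to\int_{-1}^t\rho$ uniformly. Then $d_i/k=D(t_i)+o(1)$ uniformly over the ends of edges in $E_b$. The measure with mass $k^{-2}$ at each such edge converges weakly to $\rho(t)\rho(u)dt\,du$ on the region above. Multiply each term of $W_b/k$ by a continuous cutoff in $\min\{d_i,d_j\}/k$ that is $0$ below $\eps/2$ and $1$ above $\eps$. The resulting sum converges to the corresponding cutoff integral.

If $d_i\le d_j$, the term of \eqref{edge} is at most $d_j/d_i$. So the edges whose end of smaller degree is a given node contribute $O(k)$ in total. An arc of length $r$ is a clique, and hence contains at most $\eps k+1$ nodes of degree at most $\eps k$. The cutoff therefore changes $W_b/k$ by $O(\eps+1/k)$, uniformly in $\eps$. Letting $\eps\to0$ and using monotone convergence gives $W_b/k\to\mathcal S_L(\rho)<\infty$. The contraction principle proves (c).

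{\bf Proof of (d).} Fix $\theta'$ with $\max\{\theta,0\}<\theta'<\theta_f$. We claim that there is an integer $j\ge L$ such that, with $\delta=1/j$,
\[
\tP(U_b>s)\le e^{-\theta's}\qquad\text{for all blocks and all }n,s\ge j.
\]
Otherwise there is a sequence of counterexamples with $\delta\to0$ and $n,s\to\infty$. We may assume that $f(z_b)$ converges. Since $U_b\le CL\delta^2k$, these counterexamples have $s=o(k)$. Replacing $\delta$ by $1/L$ can only increase $U_b$. This contradicts (b), because $1/(2\phi\|K_L\|)\ge\theta_f>\theta'$. The claim, which persists for smaller $\delta$, implies (d). \qed

\subsection{Proof of Lemma \ref{drift}}

If $f$ is uniform, then $\chi_bW_b=U_b$ and both assertions are immediate. Assume that $f$ is nonuniform, so that $r^2k$ is a fixed multiple of $a_n$. In this proof the constants in $O(\cdot)$ depend only on $f$.

Consider a good block, and write $\phi=f(z_b)$ and $Y_i=Y_b(t_i)$. For large $n$, every subinterval of local length $\ell$ contains $k(\phi\ell+O(1/L))$ nodes. In particular, $|E_b|=O(Lk^2)$ and $d_i=2k\phi(1+O(1/L))$. For $(i,j)\in E_b$, Taylor's formula gives
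\[
\frac{d_j-d_i}{\sqrt k}=Y_j-Y_i+e_{ij},\qquad
e_{ij}=2r\sqrt k\,\big(f'(z_b)+O(1/L)\big)(t_j-t_i).
\]
For a fixed left end $i$, integration by parts gives $\sum_j(t_j-t_i)^2=k(\phi/3+O(1/L))$. Hence
\[
\sum_{E_b}\frac{e_{ij}^2}{d_id_j}=\frac L3\,nr^3f'(z_b)^2+O(a_n).
\]
The cross term is
\[
2\sum_{E_b}\frac{(Y_j-Y_i)e_{ij}}{d_id_j}
=\frac{r\sqrt k\,f'(z_b)}{k^2\phi^2}\sum_{E_b}(Y_j-Y_i)(t_j-t_i)+O(\sqrt{a_n}\|Y_b\|).
\]

If $1\le t_i<L$, the coefficient of $Y_i$ in the last sum is $\sum_{j\sim i}(t_i-t_j)$. The neighbors on the two sides contribute $k(\phi/2+O(1/L))$ with opposite signs, so this coefficient is $O(k/L)$. There are $O(Lk)$ such nodes. The $O(k)$ other nodes have coefficients $O(k)$. The sum is therefore $O(k^2\|Y_b\|)$, with no factor $L$. We have shown that
\begin{equation}\label{onedrift}
\Big|\chi_bW_b-U_b-\chi_b\frac L3\,nr^3f'(z_b)^2\Big|\le C\big(a_n+\sqrt{a_n}\,\chi_b\|Y_b\|\big).
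\end{equation}
Together with Lemma \ref{block}(a), this proves the last assertion of the lemma.

We have $\chi_b\|Y_b\|\le2\sqrt k$. Applying Lemma \ref{crude}(b) to $O(L)$ arcs of length $3r$ gives $\tP(\chi_b\|Y_b\|>t)\le CLe^{-ct^2}$. Thus $\tE e^{p\chi_b\|Y_b\|}\le CLe^{Cp^2}$ for every $p>0$. By independence, for $\eta,p>0$,
\[
\tP\Big(r\sqrt{a_n}\sum_b\chi_b\|Y_b\|>\eta(1+a_n)\Big)
\le\exp\Big(-\frac{1+a_n}r\Big[p\eta-\frac{Cp^2+\log(CL)}L\Big]\Big).
\]
Choose $\eta$ to be a small multiple of $\eps$, then $p$ large, and then $L$ large. The bracket then exceeds $R+1$.

Now multiply \eqref{onedrift} by $r$ and sum over $b$. We have $rM\le1/L$, and a Riemann sum gives
\[
r\sum_b\frac L3\,nr^3f'(z_b)^2=a_n\big(1+O(1/L)\big).
\]
It remains to account for the terms of this sum that belong to bad blocks. If $a_n\le\eps/8$, they total at most $\eps/4$. Along the indices with $a_n>\eps/8$, we have $(1+a_n)/r=o(k)$. By Lemma \ref{crude}(b), a bad block then exists with probability at most $e^{-(R+1)(1+a_n)/r}$. This proves the lemma. Leaving out a bounded number of blocks changes the Riemann sum by only $o(a_n)$. \qed

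\subsection{Proof of Lemma \ref{bulk}}

Choose $\theta<\theta_f$ with $\Lambda_f'(\theta)=y$, so that $I_f(y)=\theta y-\Lambda_f(\theta)$. Lemma \ref{block}(d), applied with a slightly larger parameter, makes $e^{\theta U_b}$ bounded in $L^p$ for some $p>1$. We may therefore take expectations in Lemma \ref{block}(a). The convergence is uniform in the block, by compactness of the circle. Since $rM\to1/(L+4)$,
\begin{equation}\label{cgf}
r\sum_b\log\tE e^{\theta U_b}\to\Lambda_{f,L}(\theta),\qquad
r\sum_b\log\tE[\chi_be^{\theta U_b}]\to\Lambda_{f,L}(\theta).
\end{equation}
Chernoff's bound and Lemma \ref{gauss}(b) prove (a).

For (b), let $\mathbb Q$ have density proportional to $\prod_b\chi_be^{\theta U_b}$ with respect to $\tP$. Under $\mathbb Q$ the blocks are independent and good. By H\"older's inequality and Lemma \ref{crude}(b), every moment of $\|Z_b\|$ is uniformly bounded under $\mathbb Q$. The same holds for $U_b\le CL\|Z_b\|^2$.

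When $f(z_b)\to\phi$, the $\mathbb Q$-law of $Z_b/\sqrt\phi$ converges to Wiener measure reweighted by $e^{\theta\phi Q_L}$. This limit is centered Gaussian, and its derivative has covariance operator $(1-2\theta\phi K_L)^{-1}$. Chebyshev's inequality now shows that, in $\mathbb Q$-probability,
\[
\U\to\Lambda_{f,L}'(\theta),\qquad r\sum_bZ_b(L+2)\to0.
\]
As $\sqrt k/r=\sqrt{n/r}$, the second limit is the required statement about the total count.

If $y\le1/4$, then $\theta\le0$, and the covariance operator is at most the identity. Brownian motion is then the sum of the reweighted process and an independent centered Gaussian process. Since $V_b^2$ is a convex function of $Z_b$, Jensen's inequality bounds its limiting mean by its mean for $\sqrt\phi B$. This is at most $C$, independently of $L$. Thus $\mathbb Q(r\sum_bV_b^2>\eps)\le C/(\eps L)$.

Define $\mathcal B_y$ by the conditions in the lemma, with $|\U-y|\le\eta$ for a small $\eta\le\eps$. For large $L$ and $n$, we have $\mathbb Q(\mathcal B_y)\ge1/2$. Undoing the change of measure and using \eqref{cgf} gives
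\[
r\log\tP(\mathcal B_y)\ge\Lambda_{f,L}(\theta)-\theta y-|\theta|\eta-o(1)\ge-I_f(y)-\eps.
\]
None of these limits is affected by leaving out a bounded number of blocks. \qed

\subsection{Proof of Lemma \ref{extremal}}

The bound $\psi_*\le1$ follows from $S(G)\le m^2$. For the lower bound, put one node at each of $-0.9$, $0$, $0.9$ and $1.8$, and four nodes near $0.45$. This graph has $\psi(G)=(25/7+4/21)/64=79/1344$.

Let $G$ be a unit interval graph with $m$ nodes at positions $t_i$. The edges whose ends both have degree above $\sqrt m$ contribute at most $(1+m^{-1/2})^2\psi_*m^2$ to $S(G)$. The other edges contribute at most
\[
\sum_{i:\,1\le d_i\le\sqrt m}\ \sum_{j\sim i}\frac{d_j}{d_i}
\le\sum_{i:\,d_i\le\sqrt m}\#\{l:|t_l-t_i|\le2\}.
\]
An interval of length $1$ contains at most $\sqrt m+1$ nodes of degree at most $\sqrt m$. Each $l$ is therefore counted at most $4(\sqrt m+1)$ times, and the last sum is $O(m^{3/2})$. \qed

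\end{document}
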